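# The Sample Complexity of Multi-Label Learning with Pairwise Relevance Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise relevance ordering (PRO) replaces the exact labels of an instance by $K$ comparisons between labels. Its existing guarantee concerns the unnormalized count of misordered pairs, while performance is evaluated by other metrics. In this paper, we determine what these metrics cost. Suppose that at most $s$ of $q$ labels are relevant and that ties are broken at random. Consistent learning requires exactly $s$ comparisons per instance for normalized ranking loss, coverage and average precision, and exactly $s+1$ for Hamming loss. For the three ranking metrics and sparse labels, uniformly sampled pairs multiply the fully supervised minimax sample complexity by $q^{(\gamma+o(1))D}$. Here $D$ is the approximate degree of OR on $s$ bits, and $\gamma$ is an explicit function of $K$ with four phases. The overhead drops from superpolynomial to constant at the sharp threshold $K=\frac12q\log_2q$. Finally, a non-adaptive block design attains the best exponent possible for any $K$ queries, including adaptive queries of exact labels.

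## 1 Introduction

In multi-label learning, an instance has a set of relevant labels, and a predictor is judged by how well it selects or ranks them [Zhang and Zhou, 2014]. Complete label sets are expensive to collect. Xie and Huang [2021] therefore proposed learning with pairwise relevance ordering (PRO), in which an annotator only says which of two labels is more relevant. In their experiments, $K$ random pairs are drawn for each instance, and two labels of equal relevance are ordered at random.

Whether this is economical depends on how many more instances it needs. The existing analysis treats the unnormalized number of misordered pairs. That loss is special, since its difference between two rankings is linear in the labels. Normalized ranking loss, coverage and average precision depend nonlinearly on how many labels are relevant, and a comparison never says whether two tied labels are both relevant or both irrelevant.

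We determine the resulting cost, including the leading constant in the exponent. Let at most $s=q^{o(1)}$ of the $q$ labels be relevant, let $\varepsilon$ be the target excess risk, and put $K_0=\frac12q\log_2q$. The relevant complexity parameter is a polynomial degree $D=\Theta(\min\{s,\sqrt{s\ln(1/\varepsilon)}\})$. For all three ranking metrics, PRO multiplies the minimax sample complexity of full supervision by the following factor.

| Comparisons per instance | Factor |
|---|---|
| $K\le(1-\delta)D$ | infinite |
| $K=q^{a+o(1)}\ge(1+\delta)D$, $\ 0\le a\le\frac12$ | $q^{(5/2-a+o(1))D}$ |
| $K=q^{a+o(1)}=o(K_0)$, $\ \frac12\le a\le1$ | $q^{(3-2a+o(1))D}$ |
| $K\sim cK_0$, $\ 0<c\le\frac12$ | $q^{(1-c/\ln2+o(1))D}$ |
| $K\sim cK_0$, $\ \frac12\le c\le1$ | $q^{((c-1-\ln c)/\ln2+o(1))D}$ |
| $K\ge(1+\delta)K_0$ | $\Theta(1)$ |

Much of this cost comes from the uniform choice of pairs. When $K=q^a$ with $0<a<1$, drawing the pairs inside a few random blocks of labels lowers the factor to $q^{(1-a+o(1))D}$. We prove that $K$ adaptively chosen exact labels do no better. We also find the exact number of comparisons needed for consistency under each of the four metrics reported by Xie and Huang.

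## 2 Related Works

Xie and Huang [2021] give a risk estimator and an estimation error bound for PRO, building on the consistency theory of Gao and Zhou [2013]. We adopt their setting, but our proofs do not use their results. Unbiased risk estimators have also been developed for comparisons between instances [Feng et al., 2021] and for missing labels [Schultheis and Babbar, 2021].

Some works study ranking metrics under other kinds of limited feedback. Chaudhuri and Tewari [2017] show that top-one feedback can force linear regret for average precision. Luo et al. [2026] find sample thresholds for average precision when each record reveals some of its relevant items. In both settings, the feedback certifies the relevance of individual items.

The closest work in technique is on population recovery [Moitra and Saks, 2013, Polyanskiy et al., 2017, De et al., 2017]. From this literature and from Wu and Yang [2019], we take the scheme of pairing a polynomial estimator with moment-matching priors. The link between low-order marginals and the approximation of OR goes back to Linial and Nisan [1990]. Population recovery corrupts coordinates independently, whereas PRO couples them through a random graph and shows only their differences. The new work here is to find the exact cost of a polynomial under this channel. Our lower bounds expand a likelihood ratio over subgraphs, a standard device for planted models. Kunisky et al. [2024] study a related detection problem for planted rankings using a degree-two statistic.

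## 3 Preliminaries

Let $\mathcal X$ be an infinite instance space. We identify a label set $y\subseteq[q]$ with its indicator vector, and write $\mathcal Y_s=\{y:|y|\le s\}$. A ranking $\sigma$ places label $j$ at position $\sigma(j)$. For $m=|y|\ge1$, the three *ranking metrics* are

$$
L_{\rm rank}(\sigma,y)=\frac{|\{(j,k):j\in y,\ k\notin y,\ \sigma(j)>\sigma(k)\}|}{m(q-m)},\qquad
L_{\rm cov}(\sigma,y)=\frac{\max_{j\in y}\sigma(j)-1}{q},
$$

$$
L_{\rm ap}(\sigma,y)=1-\frac1m\sum_{j\in y}\frac{|\{k\in y:\sigma(k)\le\sigma(j)\}|}{\sigma(j)}.
$$

At $y=\emptyset$ their values are $0$, $0$ and $1$. The Hamming loss of a predicted set $y'$ is $|y\triangle y'|/q$. The risk of a predictor $h$ is $R(h)=\mathbb E\,L(h(x),y)$.

Write $y^T=\prod_{j\in T}y_j$, and let $(m)_t$ be the falling factorial. Every $f:\mathcal Y_s\to\mathbb R$ has a unique expansion

$$
f(y)=\sum_{|T|\le s}f_T\,y^T,\qquad f_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(S),\qquad |f_T|\le2^{|T|}\|f\|_\infty. \tag{1}
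$$

Its degree is the largest $|T|$ with $f_T\ne0$. For a signed measure $\xi$, we write $\xi(f)=\sum_y\xi(y)f(y)$.

Let $D=D(s,\varepsilon)$ be the least degree of a real polynomial $A$ with

$$
A(0)=1,\qquad |A(m)|\le\varepsilon\quad(m=1,\dots,s).
$$

Clearly $D\le s$. Taking an $s$-th finite difference shows that $D=s$ when $\varepsilon\le2^{-s}$. Thus $D=D(s,\bar\varepsilon)$ for $\bar\varepsilon=\max\{\varepsilon,2^{-s}\}$. The known approximate degree of OR [Buhrman et al., 1999, de Wolf, 2008] gives, for $\varepsilon\le1/3$,

$$
D=\Theta\big(\sqrt{s\ln(1/\bar\varepsilon)}\big). \tag{2}
$$

Asymptotic statements refer to sequences of parameters with

$$
q\to\infty,\qquad s\to\infty,\qquad s=q^{o(1)},\qquad \varepsilon\to0. \tag{3}
$$

No rate is imposed on $\varepsilon$. The numbers $a$, $c$ and $\delta>0$ are fixed, and inequalities are asserted for large $q$. By (2), $\sqrt s=o(D)$ and $\ln(1/\bar\varepsilon)=O(D)$. Lemmas 1 and 4 and Theorem 1 do not assume (3).

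## 4 Learning with PRO

In this section, we first identify what comparisons reveal and then construct risk estimators. The longer proofs are in the supplementary material.

### 4.1 The PRO Framework

A comparison of labels $j\ne k$ returns $Z=1$ if $j$ wins and $Z=-1$ otherwise. A relevant label beats an irrelevant one, and each tie is settled by an independent fair coin. Equivalently,

$$
\mathbb P(Z=z\mid x,y)=\tfrac12\big(1+z(y_j-y_k)\big). \tag{4}
$$

Instances are drawn independently and annotated one after another, with $K$ comparisons each. The *uniform protocol* draws the pairs independently and uniformly. An *adaptive protocol* may choose each pair using $x$ and all earlier observations. The queries and answers for one instance form its transcript $\omega$, whose law given $y$ is $P_y$.

For $N\ge2$, the *sample complexity* $n^*$ is the least $n$ with the following property. For every class $\mathcal H$ of at most $N$ predictors, some learner using $n$ annotated instances achieves

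$$
\mathbb E\,R(\hat h)-\min_{h\in\mathcal H}R(h)\le\varepsilon
$$

for every distribution on $\mathcal X\times\mathcal Y_s$. The learner may be randomized and may output a predictor outside $\mathcal H$. In asymptotic statements, $N$ may vary arbitrarily.

**Lemma 1.** *Let $K\ge1$. A function $f:\{0,1\}^q\to\mathbb R$ has an unbiased estimator under the uniform protocol if and only if $\deg f\le K$ and $f(\emptyset)=f([q])$. These conditions are necessary under every adaptive protocol.*

*Proof.* By (4), each $P_y(\omega)$ satisfies both conditions as a function of $y$, which gives necessity.

Every sequence of pairs has positive probability, so every product of at most $K$ differences $y_j-y_k$ can be estimated without bias. For $T=\{j_1,\dots,j_t\}$ with $2\le t\le K$, the multilinear form of

$$
(y_{j_1}-y_{j_2})^2\prod_{i=3}^t(y_{j_1}-y_{j_i})
$$

is $\pm2y^T$ plus terms of lower degree. Together with $1$ and the single differences, these products span a subspace of codimension at most one among polynomials of degree at most $K$. The condition $f(\emptyset)=f([q])$ has codimension exactly one. $\square$

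The lemma leads to the exact budgets for consistency.

**Theorem 1.** *Let $1\le s\le q-2$ and $N\ge2$. Under the uniform protocol, $n^*$ is finite for every $\varepsilon>0$ if and only if*

- *$K\ge s$, for each of the three ranking metrics;*
- *$K\ge s+1$, for Hamming loss.*

*No adaptive protocol lowers these thresholds.*

### 4.2 The Proposed Method

Our method replaces the metric by a polynomial, estimates that polynomial from each transcript, and minimizes the resulting empirical risk.

**Lemma 2.** *Assume (3) and $\varepsilon\ge2^{-s}$. There is $d=(1+o(1))D$, with $D\le d\le s$, such that each ranking metric $L(\sigma,\cdot)$ is uniformly within $\varepsilon/8$ of a function of degree at most $d$.*

*Proof.* Multiplying two polynomials gives $A$ of degree $D+O(\sqrt s)$ with $A(0)=1$ and $|A|\le\varepsilon/16$ on $\{1,\dots,s\}$.

Coverage equals $q^{-1}\sum_{r=1}^{q-1}\mathbb 1\{y\cap B_r\ne\emptyset\}$, where $B_r=\{j:\sigma(j)>r\}$. Replace each indicator by $1-A(|y\cap B_r|)$.

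Both $1-L_{\rm ap}$ and $L_{\rm rank}$ are quadratic polynomials vanishing at $\emptyset$, divided by $m$ and $m(q-m)$ respectively. Replace $1/m$ and $1/(q-m)$ by the polynomials

$$
\frac{1-A(m)}m,\qquad \frac{1-(m/q)^l}{q-m},\qquad l=\Big\lceil\frac{\ln(16/\varepsilon)}{\ln(q/s)}\Big\rceil=o(D).
$$

The relative error is at most $\varepsilon/8$. Finally, every function on $\mathcal Y_s$ has degree at most $s$. $\square$

For the uniform protocol, we distinguish two regimes.

- **Regime I:** $K=q^{a+o(1)}=o(K_0)$, with $0\le a\le1$.
- **Regime II:** $K=(c+o(1))K_0$, with $0<c\le1$.

Define

$$
\gamma=\begin{cases}
5/2-a&\text{in Regime I, } a\le1/2,\\
3-2a&\text{in Regime I, } a\ge1/2,\\
1-c/\ln2&\text{in Regime II, } c\le1/2,\\
(c-1-\ln c)/\ln2&\text{in Regime II, } c\ge1/2.
\end{cases} \tag{5}
$$

In Regime I, our estimator learns about $|y|$ from comparisons that share a label. These become common at $K=\sqrt q$, which explains the first change of slope. In Regime II, it uses labels that win all their comparisons. The most useful run length is $\min\{2c,1\}\log_2q$, which explains the change at $c=1/2$.

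For $K=q^{a+o(1)}$ with $0<a<1$, we also propose the *block protocol*. Put $q_0=\lfloor K/(2s\lceil\log_2q\rceil)\rfloor$. For each instance, draw $s$ independent uniform blocks of $q_0$ labels, and compare $2q_0\lceil\log_2q\rceil$ uniform pairs inside each block. All pairs are chosen before any answer is seen.

**Lemma 3.** *Assume (3), and let $d\to\infty$ with $d\le s$. Every $f:\mathcal Y_s\to[-1,1]$ of degree at most $d$ has an estimator $F(\omega)$ with the following guarantees, uniformly in $f$ and $y$.*

*(a) Under the uniform protocol in Regime I or II, if $K\ge(1+\delta)d$, then*

$$
|\mathbb E_yF-f(y)|\le s^{-d},\qquad \mathbb E_yF^2\le q^{(\gamma+o(1))d}.
$$

*If $d=s$, then $F$ can be taken unbiased.*

*(b) Under the uniform protocol with $K\ge(1+\delta)K_0$, $F$ is unbiased and $\mathbb E_yF^2\le4$.*

*(c) Under the block protocol, $F$ is unbiased and $\mathbb E_yF^2\le q^{(1-a+o(1))d}$.*

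Suppose that $F_\sigma$ estimates $L(\sigma,\cdot)$ with bias at most $\beta$ and second moment at most $V$. Clip it to $[-B,B]$, where $B=\sqrt{nV/\ln(2N)}$, and let $\hat h\in\mathcal H$ minimize the average of the clipped values $F_{h(x_i)}(\omega_i)$. Clipping adds bias at most $V/B$. Bernstein's maximal inequality bounds the expected uniform deviation by $\sqrt{2V\ln(2N)/n}+2B\ln(2N)/(3n)$. Hence

$$
\mathbb E\,R(\hat h)-\min_{h\in\mathcal H}R(h)\le2\beta+8\sqrt{\frac{V\ln(2N)}n}. \tag{6}
$$

## 5 Theoretical Analysis

In this section, we show that no learner improves on these exponents.

Let $Q_{j,m}$ be the uniform distribution on the $m$-subsets of $[q]$ that contain $j$. To each metric we attach weights $w_j$ and a function $g$.

| Metric | $w_j$ | $g(m)$ |
|---|---|---|
| $L_{\rm rank}$ | $(2j-q-1)/q^2$ | $\dfrac{q+1}{6qm}$ |
| $L_{\rm cov}$ | $(2j-q-1)/q^2$ | $\dfrac{(q+1)(q-m)}{q^2(m+1)(m+2)}$ |
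| $L_{\rm ap}$ | $w_1=-\frac12$, $w_2=\frac12$, otherwise $0$ | $\dfrac{q-m}{4(q-1)m}$ |

For a signed measure $\nu$ on $\{1,\dots,s\}$ with $\|\nu\|_1=1$, set

$$
\xi_j=\sum_m\nu(m)Q_{j,m},\qquad \xi=\sum_jw_j\xi_j,\qquad G=\sum_m\nu(m)g(m).
$$

With $P_\xi=\sum_y\xi(y)P_y$ and $0/0=0$, define

$$
\Delta=\sum_\omega\frac{P_\xi(\omega)^2}{P_\emptyset(\omega)+|P_\xi(\omega)|}\ \le\ \|P_\xi\|_1\ \le\ 1. \tag{7}
$$

For adaptive protocols, $\Delta$ is the supremum over the ways of annotating one instance. The number $G$ measures how much $\xi$ affects the metric, and $\Delta$ measures how visible $\xi$ is.

**Lemma 4.** *If $G\ge5\varepsilon$, then*

$$
n^*\ge\frac{\lfloor\log_2N\rfloor\,G^4}{100\,\varepsilon^2\Delta}.
$$

*In particular, $n^*=\infty$ if $\Delta=0$. The bound also holds for protocols that query exact labels.*

**Lemma 5.** *Assume (3). For each ranking metric, there are $d=(1-o(1))D$ and $\nu$ with $\|\nu\|_1=1$ such that $G\ge5\bar\varepsilon$ and $\nu$ annihilates every polynomial of degree at most $d$.*

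**Lemma 6.** *Take $d$ and $\nu$ from Lemma 5.*

*(a) Under the uniform protocol in Regime I or II, $\Delta\le q^{-(\gamma-o(1))d}$.*

*(b) Let $K=q^{a+o(1)}$ with $0<a<1$. For any $K$ adaptive queries, each a comparison or an exact label, $\Delta\le q^{-(1-a-o(1))d}$.*

We can now prove the main result.

**Theorem 2.** *Assume (3). For each of normalized ranking loss, coverage and average precision, the uniform protocol satisfies the following.*

*(i) If $K\le(1-\delta)D$, then $n^*=\infty$.*

*(ii) In Regimes I and II, if $K\ge(1+\delta)D$, then with $\gamma$ as in (5),*

$$
n^*=q^{(\gamma+o(1))D}\,\frac{\ln N}{\varepsilon^2}.
$$

*(iii) If $K\ge(1+\delta)K_0$, then $n^*=\Theta(\varepsilon^{-2}\ln N)$, as with full supervision.*

*Proof.* Take $d$ and $\nu$ from Lemma 5. Since

$$
Q_{j,m}(y^T)=\frac{(m-1)_{t'}}{(q-1)_{t'}},\qquad t'=|T\setminus\{j\}|, \tag{8}
$$

the measure $\xi$ annihilates all functions of degree at most $d$. In case (i) we have $K\le d$, so $\Delta=0$ and Lemma 4 applies. The lower bound in (ii) follows from Lemmas 4 and 6(a), because $G^4\ge\bar\varepsilon^4=q^{-o(D)}$.

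For the upper bound in (ii), suppose first that $\varepsilon\ge2^{-s}$. Take $d$ from Lemma 2, so that $K\ge(1+\delta/2)d$. Apply Lemma 3(a) to half of the approximating function and double the estimator. The total bias is at most $\varepsilon/8+2s^{-d}\le\varepsilon/4$, since $\ln(1/\varepsilon)=O(d)$ and $s\to\infty$. If $\varepsilon<2^{-s}$, then $D=s$, and we use the unbiased estimator of degree $s$. In both cases, (6) gives the claim.

The upper bound in (iii) follows from Lemma 3(b) and (6). For the lower bound, apply Lemma 4 with $\nu$ the point mass at $1$, for which $G\ge1/7$ and $\Delta\le1$. This lower bound also applies to full supervision. $\square$

The upper bounds extend to every loss with values in $[0,1]$, with $s$ in place of $D$. Thus, when $\varepsilon\le2^{-s}$, the three metrics have the largest exponent of any bounded loss.

**Theorem 3.** *Assume (3), and let $K=q^{a+o(1)}$ with $0<a<1$. For each ranking metric, the block protocol has*

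$$
n^*=q^{(1-a+o(1))D}\,\frac{\ln N}{\varepsilon^2}.
$$

*The same lower bound holds for every protocol that makes $K$ adaptive queries per instance, whether comparisons or exact labels.*

*Proof.* Repeat the proof of Theorem 2(ii) with Lemmas 3(c) and 6(b). $\square$

For example, at $K=\sqrt q$ the overhead is $q^{(2+o(1))D}$ for uniform pairs and $q^{(1/2+o(1))D}$ for blocks.

## 6 Conclusion

We have determined the exact comparison budgets for consistent learning from PRO under four standard metrics, and the exact sample complexity exponent for the three ranking metrics. Uniform pairs incur a superpolynomial overhead below $\frac12q\log_2q$ comparisons per instance. Pairs drawn within blocks have the same exponent as an equal number of exact labels.

These are worst-case statistical results. They assume independent fair tie-breaking and allow empty label sets, and we make no claim about running time. The window around $K_0$, dense label sets and annotators with unknown tie-breaking preferences remain open.

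# Supplementary Material

## A Proof of Theorem 1

**Sufficiency.** Extend a ranking metric $L(\sigma,\cdot)$ to $\{0,1\}^q$ by (1). The extension has degree at most $s$. By relabeling, the difference $\kappa$ between its values at $[q]$ and $\emptyset$ does not depend on $\sigma$. By Lemma 1, $L(\sigma,y)-\kappa y_1$ has an unbiased estimator when $K\ge s$, and the subtracted term does not affect excess risk.

For Hamming loss, it suffices to estimate each $y_j$. If $|T|=s+1$, then $y_j-y^T$ equals $y_j$ on $\mathcal Y_s$ and satisfies Lemma 1 with $K=s+1$. All these estimators are bounded, so (6) applies.

**Necessity for the ranking metrics.** For $|T|=t$ with $1\le t<s$, equation (8) and $\sum_jw_j=0$ give

$$
\xi(y^T)=\Big(\sum_{j\in T}w_j\Big)\sum_m\nu(m)\frac{(q-m)(m-1)_{t-1}}{(q-1)_t}.
$$

Also $\xi(1)=0$. Let $\nu(m)$ be the normalized positive multiple of $(-1)^{m-1}\binom{s-1}{m-1}/(q-m)$. Then $\xi$ annihilates all functions of degree less than $s$, so $\Delta=0$ whenever $K<s$.

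For the three metrics, $g(m)/(q-m)$ is a positive multiple of

$$
\frac1m-\frac1{m-q},\qquad \frac1{m+1}-\frac1{m+2},\qquad \frac1m,
$$

respectively. Now use the identity

$$
\sum_{m=1}^s\binom{s-1}{m-1}\frac{(-1)^{m-1}}{m+z}=\frac{(s-1)!}{\prod_{m=1}^s(m+z)}.
$$

It shows that $G>0$ in each case. For the first metric we use $(q-1)_s>s!$, which holds because $s\le q-2$. Lemma 4 gives $n^*=\infty$ for $\varepsilon\le G/5$.

**Necessity for Hamming loss.** By interpolation, there is a signed measure $\rho$ on $\{0,\dots,s\}$ with $\sum_m\rho(m)p(m)=p(q)-p(0)$ for all $p$ of degree at most $s$. Let $\zeta$ spread the mass $\rho(m)$ uniformly over the $m$-subsets of $[q]$. Checking monomials gives $\zeta(f)=f([q])-f(\emptyset)$ for every polynomial $f$ of degree at most $s$. Thus $\zeta(1)=0$, $\zeta(y_1)=1$, and $P_\zeta=0$ when $K\le s$.

Take a distribution $Q$ of full support on $\mathcal Y_s$ with $Q(y_1)=1/2$. For small $\theta>0$, the distributions $Q\pm\theta\zeta$ have identical transcript laws, and label 1 is relevant with probability $1/2\pm\theta$. Place either distribution at a single instance, and let $\mathcal H$ contain their Bayes predictors. Every learner has excess risk at least $\theta/q$ under one of them. $\square$

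## B Proof of Lemma 3

### B.1 Removing bias

Suppose that every $f:\mathcal Y_s\to[-1,1]$ has an estimator with bias at most $1/2$ and second moment at most $V$. Start with $f_0=f$. Let $F_i$ be such an estimator of $f_i$, and put $f_{i+1}(y)=2(f_i(y)-\mathbb E_yF_i)$. Then $\sum_i2^{-i}F_i$ is unbiased for $f$ and has second moment at most $4V$. The last assertion of (a) therefore follows from the first.

### B.2 Part (a), Regime I

By discarding comparisons, we may assume $K\le q$. Put $d'=\lceil d\sqrt{\ln s/\ln q}\rceil=o(d)$. Split the comparisons into $d+d'$ batches if $a\le1/2$, and into $2(d+d')$ batches otherwise. After discarding the remainder, all batches have the same size $b=q^{a+o(1)}\ge1$.

**Centered labels.** Write $\mu=|y|/q$ and $u=y-\mu\mathbf 1$, so that $\|u\|_1\le2s$. From a batch with pairs $(j_e,k_e)$, form

$$
U=\frac{q-1}{2b}\sum_eZ_e(\mathbf e_{j_e}-\mathbf e_{k_e}).
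$$

Direct calculation gives $\mathbb EU=u$ and

$$
\Gamma:=\mathbb EUU^\top=\Big(1-\frac1b\Big)uu^\top+\frac{q-1}{2b}\Big(I-\frac{\mathbf 1\mathbf 1^\top}q\Big).
$$

For $r=1,2,3$, it follows that

$$
\Big(\sum_{j,k}|\Gamma_{jk}|^r\Big)^{1/r}\le4s^2+\frac q{2b}(2q)^{1/r}\le\frac{2q^{1+1/r}}b. \tag{9}
$$

Let $v=\mu(1-\mu)$. Then $q^{-1}\sum_ju_j^2=v$ and $q^{-1}\sum_ju_j^3=v-2v\mu$. For $r=2,3$, these are estimated without bias by $q^{-1}\sum_jU^{(1)}_j\cdots U^{(r)}_j$, formed from $r$ batches. By (9), the second moment is at most $2^rq^{r-1}/b^r$. We therefore have unbiased estimators of

- $v$, from two batches, with second moment at most $q^{1-2a+o(1)}$;
- $v\mu$, from three batches, with second moment $O(q^2)$.

Products will always be estimated by multiplying estimators from disjoint batches.

**Powers of $\mu$.** For $1\le i\le d$, we construct a quantity $M_i$ and an unbiased estimator $\hat M_i$ of it such that

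$$
|M_i-\mu^i|\le2(4s/q)^{i+d'},\qquad \mathbb E\hat M_i^2\le q^{(\gamma-2)i+o(d)}. \tag{10}
$$

We also set $M_0=\hat M_0=1$.

If $a\le1/2$, take

$$
M_i=\mu^i-\mu^{i+d'}=\sum_{l=i-1}^{i+d'-2}v\mu^l.
$$

The recurrence $\mu^2=\mu-v$ writes $v\mu^l$ as a combination of terms $v^k$ with $2k\le l+2$ and terms $v^k\cdot v\mu$ with $2k+3\le l+2$. The absolute coefficients sum to at most $2^l$. Each term needs at most $i+d'$ batches and has $k\le(i+d')/2$. By Minkowski's inequality, the second moment is at most $q^{(1/2-a)i+o(d)}$.

If $a>1/2$, use $\mu=(1-\sqrt{1-4v})/2$. This power series has nonnegative coefficients, has no constant term, and equals $1/2$ at $v=1/4$. Hence $\mu^i=\sum_{l\ge i}c_{il}v^l$ with $0\le c_{il}\le4^l$. Let $M_i$ keep the terms with $l<i+d'$. It needs at most $2(i+d')$ batches, and the second moment is at most $q^{(1-2a)i+o(d)}$.

In both cases, the error bound in (10) follows from $v\le\mu\le s/q$.

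**The estimator.** Substituting $y=u+\mu\mathbf 1$ in (1) gives

$$
f(y)=\sum_{t+i\le d}\mu^i\sum_{|S|=t}f_{S,i}\,u^S,\qquad |f_{S,i}|\le2^dq^i.
$$

For $S=\{j_1<\dots<j_t\}$, replace $u^S$ by $U^{(1)}_{j_1}\cdots U^{(t)}_{j_t}$. Replace $\mu^i$ by $\hat M_i$, computed from other batches. This defines $F$.

By (9) with $r=1$ and by (10), the $(t,i)$ term has second moment at most

$$
4^dq^{2i}(2q^2/b)^t\,q^{(\gamma-2)i+o(d)}\le q^{\gamma d+o(d)},
$$

because $2-a\le\gamma$. There are at most $(d+1)^2$ terms, so $F$ satisfies the same bound. Its bias is at most

$$
\sum_{t+i\le d}2^dq^i(2s)^t\cdot2(4s/q)^{i+d'}\le2(d+1)^2(8s)^d(4s/q)^{d'}\le s^{-d}.
$$

The last step holds because $d'\ln q/(d\ln s)\to\infty$.

### B.3 Part (a), Regime II

**Certifying irrelevant labels.** Use the first $K_1=\lceil q\sqrt{\ln q}\rceil$ comparisons to draw arcs from winners to losers. Call a label *certified* if it is reachable from at least $s$ other labels. Every ancestor of a relevant label is relevant, so certified labels are irrelevant. Let $W\supseteq y$ be the set of uncertified labels, and let $q_1=\lceil q(\ln q)^{-1/4}\rceil$.

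Suppose that $|W|>q_1+s$. Each irrelevant label in $W$, together with its irrelevant ancestors, forms a set of at most $s$ labels that receives no arc from any other irrelevant label. Some union $B$ of such sets has $q_1\le|B|\le q_1+s$, and it receives no arc from the remaining irrelevant labels, which number at least $q/2$. For fixed $B$, each comparison creates such an arc with probability at least $q_1/(2q)$. Therefore

$$
\mathbb P(|W|>q_1+s)\le2^qe^{-K_1q_1/(2q)}\le e^{-q}.
$$

On this event, set $F=0$. This contributes bias at most $e^{-q}\le s^{-d}$. From now on, condition on a set $W$ with $|W|\le q_1+s$.

**The estimator.** Put $\beta=\min\{2c,1\}$ and $\ell=\lfloor\beta\log_2q\rfloor$. For $j\in W$, let $n_j$ count those of the remaining $K_2=K-K_1$ comparisons that pair $j$ with a certified label. Define

$$
\psi_j=\mathbb 1\{n_j=\ell\}\,\frac{\mathbb 1\{j\text{ wins all of these}\}-2^{-\ell}}{1-2^{-\ell}}.
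$$

Given the pairs, the $\psi_j$ are independent. If $n_j=\ell$, then $\psi_j=1$ for relevant $j$, while for irrelevant $j$ it has mean zero and variance $1/(2^\ell-1)$.

Let $p=2(q-|W|)/(q(q-1))$, so that $K_2p=(c+o(1))\log_2q$. For $t\le s$ given labels in $W$, the probability that all have $n_j=\ell$ is

$$
\pi_t=\frac{(K_2)_{t\ell}}{(\ell!)^t}\,p^{t\ell}(1-tp)^{K_2-t\ell}=(1+o(1))\pi^t,\qquad \pi=e^{-K_2p}\frac{(K_2p)^\ell}{\ell!}.
$$

Consequently,

$$
F=\sum_{T\subseteq W,\ |T|\le d}\frac{f_T}{\pi_{|T|}}\prod_{j\in T}\psi_j
$$

is conditionally unbiased.

Group its terms by $S=T\cap y$. There are at most $(s+1)^d$ groups. Terms within a group are orthogonal, so a group has second moment at most

$$
\sum_{S'\subseteq W\setminus y,\ |S|+|S'|\le d}\frac{4^d(2^\ell-1)^{-|S'|}}{\pi_{|S|+|S'|}}\le q^{o(d)}\Big(\frac{q2^{-\ell}}\pi\Big)^d.
$$

Here we used $q2^{-\ell}\ge1$ and $\pi\le1$. By Stirling's formula,

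$$
\log_q\frac{q2^{-\ell}}\pi=1-\beta+\frac{\beta\ln(\beta/c)-\beta+c}{\ln2}+o(1)=\gamma+o(1).
$$

Minkowski's inequality over the groups completes (a).

### B.4 Part (b)

Use $\lceil(1+\delta)K_0\rceil$ comparisons. Let $\hat y$ consist of the undefeated labels that take part in at least $(1+\delta/2)\log_2q$ comparisons. If there are more than $s$ such labels, set $\hat y=\emptyset$. An error requires one of three events.

1. An irrelevant label qualifies. This has probability at most $q\cdot q^{-1-\delta/2}$.
2. A relevant label takes part in too few comparisons. By the Chernoff bound, this has probability at most $sq^{-\Omega(1)}$.
3. Two relevant labels are compared. This has probability at most $Ks^2/q^2$.

All three probabilities are $o(1)$. Thus $f(\hat y)$ has bias at most $1/2$ and second moment at most $1$, for every $f:\mathcal Y_s\to[-1,1]$. Apply B.1.

### B.5 Part (c)

Inside a block $B$, use the decoder of B.4 with threshold $2\log_2q$. Each label takes part in $4\lceil\log_2q\rceil$ comparisons on average, and $q_0=q^{a+o(1)}$. The same three estimates show that $\hat y=y\cap B$ with probability $1-o(1)$. If $y\cap B=\emptyset$, the error probability is at most $1/q$.

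Let $M$ be the transition matrix from $y\cap B$ to $\hat y$. Its diagonal entries are at least $3/4$, so $M^{-1}$ has absolute row sums at most $2$. Define the vector

$$
\phi(z)=\sum_{z'}M^{-1}(z,z')\,\mathbf 1_{z'}.
$$

Then $\|\phi(z)\|_1\le2s$, and $\mathbb E[\phi(\hat y)\mid B]=\mathbf 1_{y\cap B}$. At $y\cap B=\emptyset$, this identity also gives $\|\phi(\emptyset)\|_1\le4s/q$.

A block meets $y$ with probability at most $sq_0/q$. Hence $U=(q/q_0)\phi(\hat y)$ satisfies

$$
\mathbb EU=y,\qquad \mathbb E\|U\|_1^2\le\frac{q^2}{q_0^2}\Big(\frac{4s^3q_0}q+\frac{8s^2}q\Big)=q^{1-a+o(1)}.
$$

In (1), replace each monomial $y_{j_1}\cdots y_{j_t}$ by $U^{(1)}_{j_1}\cdots U^{(t)}_{j_t}$, using different blocks. The result is unbiased. Its degree-$t$ part is at most $2^t\prod_{i\le t}\|U^{(i)}\|_1$ in absolute value, which proves (c). $\square$

## C Proof of Lemma 4

**The function $g$.** The expected loss of $\sigma$ under $Q_{j,m}$ depends only on $m$ and $\sigma(j)$. Call it $\varphi_m(\sigma(j))$. We claim that $g(m)=\sum_jw_j\varphi_m(j)$.

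Exchanging positions $r$ and $r+1$ gives

$$
\varphi_m(r+1)-\varphi_m(r)=\frac1{m(q-1)}\ \text{ for }L_{\rm rank},\qquad
\varphi_m(r+1)-\varphi_m(r)=\frac{\binom{r-1}{m-1}}{q\binom{q-1}{m-1}}\ \text{ for }L_{\rm cov}.
$$

For these metrics, $\sum_{j>r}w_j=r(q-r)/q^2$. The claim follows by summation by parts and the identities

$$
\sum_{r=1}^{q-1}r(q-r)=\frac{q(q^2-1)}6,\qquad \sum_{r=1}^{q-1}r(q-r)\binom{r-1}{m-1}=m\binom{q+1}{m+2}.
$$

For $L_{\rm ap}$, the same exchange shows that $\varphi_m$ is nondecreasing and that $\varphi_m(2)-\varphi_m(1)=\frac{q-m}{q-1}\cdot\frac1{2m}$. This proves the claim.

**Two label distributions.** Let $\bar w$ be uniform on $[q]$ for the first two metrics, and uniform on $\{1,2\}$ for $L_{\rm ap}$. The probability measure $\bar\xi=\sum_{j,m}\bar w_j|\nu(m)|Q_{j,m}$ dominates $|\xi|$. Put $\theta=5\varepsilon/G\le1$ and

$$
Q_0=\tfrac12(\delta_\emptyset+\bar\xi),\qquad Q_\pm=Q_0\pm\tfrac\theta2\xi,
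$$

where $\delta_\emptyset$ is the point mass at the empty set. These are probability distributions.

Let $\sigma_-$ be the identity ranking. Let $\sigma_+$ be its reversal for the first two metrics, and the ranking that exchanges labels 1 and 2 for $L_{\rm ap}$. Then $\xi(L(\sigma_\pm,\cdot))=\mp G$.

Both rankings attain the minimum risk $R_0$ under $Q_0$. This follows from exchangeability for the first two metrics, and from the monotonicity of $\varphi_m$ for the third. Therefore $\sigma_\pm$ has risk $R_0-\theta G/2$ under $Q_\pm$.

**Assouad's argument.** Let $x$ be uniform on $J=\lfloor\log_2N\rfloor$ points. Give each point the label distribution $Q_+$ or $Q_-$ according to an independent fair sign. Let $\mathcal H$ contain all assignments of $\sigma_+$ and $\sigma_-$ to these points.

Fix one point and the signs of all the others. The two transcript laws at this point have difference $\theta P_\xi$ and sum at least $P_\emptyset+|P_\xi|$. Their squared Hellinger distance is thus at most $\theta^2\Delta$. Conditionally on any past, the next example has Hellinger affinity at least $1-\theta^2\Delta/(2J)$. Hence the total variation distance $\tau$ between the two laws of the whole sample satisfies $\tau^2\le n\theta^2\Delta/J$.

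For every ranking $\sigma$, the risk under $Q_\pm$ is at least $R_0\pm\frac\theta2\xi(L(\sigma,\cdot))$, and $|\xi(L(\sigma,\cdot))|\le1$. Averaged over the two signs, the learner's risk at this point is therefore at least $R_0-\theta\tau/2$. Its excess over $\sigma_\pm$ is at least $\theta(G-\tau)/2$.

If $n<JG^4/(100\varepsilon^2\Delta)$, then $\tau<G/2$, and this excess exceeds $\theta G/4>\varepsilon$. Averaging over the points and the other signs proves the lemma. $\square$

## D Proof of Lemma 5

Let $\eta$ be the least uniform error in approximating $g$ on $\{1,\dots,s\}$ by a polynomial of degree at most $d$. If $\eta>0$, finite-dimensional duality gives $\nu$ with $\|\nu\|_1=1$ that annihilates these polynomials and has $G=\eta$. It suffices to show that $\eta\le5\bar\varepsilon$ implies $D\le d+O(\sqrt s)$.

Use the variable $z=m+1$ for coverage and $z=m$ otherwise. For $z=2,\dots,s$, the table gives

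$$
g=\frac{\alpha(z)}{z(z+1)},\qquad \deg\alpha\le2,\qquad \alpha(0)\ge\tfrac16.
$$

Let $p(z)$ be the best approximating polynomial. With $l=\lceil\sqrt s\rceil$ and the Chebyshev polynomial $T_l$, define

$$
\Phi(z)=\frac{s\,(1-T_l(1-2z/s))}{2l^2z}.
$$

This polynomial has degree $l-1$. It satisfies $\Phi(0)=1$, and $|\Phi(z)|\le1/z$ on $(0,s]$. Set

$$
A(z)=(1-z)\,\Phi(z)^3\,\frac{\alpha(z)-z(z+1)p(z)}{\alpha(0)}.
$$

Then $A(0)=1$, $A(1)=0$, and $|A(z)|\le6\eta\le30\bar\varepsilon$ for $z=2,\dots,s$. Multiplying by a polynomial that attains $D(s,1/30)=O(\sqrt s)$ shows that $D\le d+C\sqrt s$, for an absolute constant $C$. We may therefore take $d=\lfloor D-(C+1)\sqrt s\rfloor=(1-o(1))D$. $\square$

## E Proof of Lemma 6

By (8), each $\xi_j$ satisfies

$$
\xi_j(y^T)=0\ \text{ unless }d<|T|\le s,\qquad |\xi_j(y^T)|\le(s/q)^{|T|-1}. \tag{11}
$$

So does $\xi$, because $\sum_j|w_j|\le1$.

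For part (a), all expectations are under $P_\emptyset$, where the answers are independent fair signs. The likelihood ratio of $P_y$ is

$$
\Lambda_y=\prod_{e=1}^K\big(1+Z_e(y_{j_e}-y_{k_e})\big)=\sum_{E\subseteq[K]}Z^E\chi_E(y),\qquad \chi_E(y)=\prod_{e\in E}(y_{j_e}-y_{k_e}).
$$

Regard $E$ as a multigraph without isolated vertices. Say that $T$ *covers* $E$ if $T$ is a subset of its vertices and meets all its edges. Every monomial $y^T$ in $\chi_E$ covers $E$, and the absolute coefficients sum to at most $2^{|E|}$.

With $\Lambda_\xi=\sum_y\xi(y)\Lambda_y$, we have

$$
\Delta=\mathbb E\frac{\Lambda_\xi^2}{1+|\Lambda_\xi|},\qquad \frac{\Lambda_\xi^2}{1+|\Lambda_\xi|}\le|\Lambda_\xi|^p\quad(1\le p\le2). \tag{12}
$$

### E.1 Part (a), Regime I with $a<1$

By (12) and convexity, it suffices to bound, for each $j$,

$$
\mathbb E\Lambda_{\xi_j}^2=\sum_{E\subseteq[K]}\mathbb E\big[\xi_j(\chi_E)^2\big].
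$$

Suppose that $E$ has $r$ edges and $k$ components, and that $\xi_j(\chi_E)\ne0$. By (11), $r>d$. Moreover, any component with a single edge must contain $j$. Otherwise, exchanging the endpoints of that edge would preserve $\xi_j$ and negate $\chi_E$. Thus $r\ge2k-1$. A cover has at least $k$ vertices, so (11) also gives

$$
|\xi_j(\chi_E)|\le2^r(s/q)^{\max\{d,k\}-1}.
$$

Next we count such multigraphs. A uniform pair meets a given pair with probability at most $4/q$. A connected multigraph has a connected line graph. By Cayley's formula, $l$ specified comparisons therefore form a connected multigraph with probability at most $l^{l-2}(4/q)^{l-1}$. The expected number of sets $E$ with $r$ edges and $k$ components is at most

$$
\sum_{\substack{r_1+\dots+r_k=r\\ r_i\ge1}}\ \prod_{i=1}^k\frac{K^{r_i}}{r_i!}\,r_i^{r_i-2}\Big(\frac4q\Big)^{r_i-1}\le q^k\Big(\frac{8eK}q\Big)^r.
$$

Put $\kappa=32eK/q$, so that $1/q\le\kappa\le1/2$. Summing over $r\ge\max\{d,2k\}-1$ gives

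$$
\mathbb E\Lambda_{\xi_j}^2\le2q^3\sum_{k\ge1}q^k\,\kappa^{\max\{d,2k\}}\,(s/q)^{2\max\{d,k\}}.
$$

For $k\ge d$, the terms decrease geometrically. For $k\le d$, the base-$q$ logarithm of a term is

$$
k-(1-a)\max\{d,2k\}-2d+o(d).
$$

Its main part is maximized at $k=d/2$ or $k=d$, where it equals $-(5/2-a)d$ or $-(3-2a)d$. The larger of these is $-\gamma d$, as required.

### E.2 Part (a), the remaining cases

Now $\lambda:=2K/q=(c+o(1))\log_2q$, where $c=0$ represents Regime I with $a=1$. For $c=1$, we have $\gamma=0$ and (7) suffices. Assume $c<1$. Let $z=1$ if $c\le1/2$, and $z=\log_2(1/c)$ otherwise. Put $p=1+z$. Then

$$
z-\frac{c(2^z-1)}{\ln2}=\gamma>0. \tag{13}
$$

Let $\mathcal E$ be the event that each label occurs in at most $B=\lceil s\ln^2q\rceil$ comparisons. Its complement has probability at most $q(e\lambda/B)^B\le q^{-3s}$. Given the pairs, $|\Lambda_\xi|$ has mean at most $1$. Hence the complement of $\mathcal E$ contributes at most $q^{-3s}$ to $\Delta$.

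Expand the likelihood ratio in the labels:

$$
\Lambda_\xi=\sum_{t=d+1}^s\Lambda^{(t)},\qquad \Lambda^{(t)}=\sum_{|T|=t}\xi(y^T)\,C_T,\qquad C_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\Lambda_S.
$$

A comparison has exactly one endpoint in $S$ with probability at most $2|S|/q$. In that case, its factor in $\Lambda_S$ has $p$-th moment $2^z$. Otherwise the factor equals $1$. Thus $\mathbb E\Lambda_S^p\le e^{\lambda|S|(2^z-1)}$, and

$$
\mathbb E|C_T|^p\le2^{pt}e^{\lambda t(2^z-1)}\qquad(|T|=t). \tag{14}
$$

It remains to capture the cancellation among the $C_T$. Fix $t$ and a sequence of pairs in $\mathcal E$, so that only the signs are random. Let $\Pi_T$ be the orthogonal projection onto the characters $Z^E$ for which $T$ covers $E$. Then $\Pi_TC_T=C_T$. Consider the linear map

$$
(\phi_T)_{|T|=t}\longmapsto\sum_{|T|=t}\Pi_T\phi_T
$$

from $\ell^p(L^p)$ to $L^p$. We bound its norm at the two endpoints.

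- *At exponent 1.* The projection $\Pi_T$ averages over the signs of edges that miss $T$, and then applies $\prod_{j\in T}(I-\mathbb E_j)$, where $\mathbb E_j$ averages over the signs of edges at $j$. Hence the norm is at most $2^t$.
- *At exponent 2.* A multigraph with a cover of size $t$ has at most $2tB$ vertices. It therefore has at most $\binom{2tB}t\le(2eB)^t$ such covers. By Parseval's identity and the Cauchy–Schwarz inequality, the norm is at most $(2eB)^{t/2}$.

By the Riesz–Thorin theorem, the norm at exponent $p$ is at most $(2eB)^t$. Apply this with $\phi_T=\xi(y^T)C_T$ and average over the pairs. Equations (11), (13) and (14) give

$$
\mathbb E\big[\mathbb 1_{\mathcal E}|\Lambda^{(t)}|^p\big]\le(4eB)^{pt}\,q^t\,(s/q)^{p(t-1)}\,e^{\lambda t(2^z-1)}\le q^{2-(\gamma-o(1))t},
$$

uniformly in $t$. Sum over $t>d$ by Minkowski's inequality and use (12). Since $d\to\infty$, we obtain $\Delta\le q^{-(\gamma-o(1))d}$.

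### E.3 Part (b)

One exact label simulates a comparison of $j$ and $k$. Toss a fair coin, and return either $2y_j-1$ or $1-2y_k$. The answer has law (4). By convexity and data processing, it suffices to bound $\|P_\xi\|_1$ for a deterministic decision tree that queries $K$ distinct labels on each path.

Consider a leaf at which the labels in $S_1$ were found relevant and those in $S_0$ irrelevant. Its indicator is a signed sum of the monomials $y^T$ with $S_1\subseteq T\subseteq S_1\cup S_0$. A leaf together with such a set $T$ of size $t$ is determined by the $t$ times at which members of $T$ are queried and by the answers at those times, since all other answers are zero. There are thus at most $(2K)^t$ such pairs. By (7) and (11),

$$
\Delta\le\sum_{t>d}(2K)^t(s/q)^{t-1}=q^{-(1-a-o(1))d}.\qquad\square
$$
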